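# The exact rate of Dirichlet process mixtures on infinite-dimensional compact spaces with applications to spheres and shapes

Claude

*Autonomous unpublished manuscript*

**Abstract** This article determines how well Dirichlet process mixtures can estimate a density when the dimension is unbounded. The true density is a Gaussian location mixture whose mixing distribution is an arbitrary probability on a compact set of sequences of smoothness $\alpha$. The best Kullback–Leibler risk attainable by a Dirichlet process, over all base measures, is $n^{-r(\alpha)+o(1)}$, where

$$r(\alpha)=\min\left\{\frac{2\alpha}{2\alpha+1},\ \frac{(2\alpha+1)(4\alpha+1)}{8\alpha^2+12\alpha+3}\right\}.$$

This is the minimax exponent if and only if $\alpha\le(1+\sqrt5)/4$. The lower bound holds for every law of the mixture weights, for sample size-dependent priors, and for Gaussian base measures with any hyperprior on the mean and covariance. A single Dirichlet process attains it for all $\alpha$, and a suitable non-Gaussian random base measure removes the loss. The results carry over to concentrated von Mises-Fisher kernels on hyperspheres and complex Watson kernels on planar shape spaces of growing dimension.

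**Keywords** Nonparametric Bayes · Density estimation · Dirichlet process · Lower bound · Functional data · Hypersphere · Shape space

## 1 Introduction

Kernel mixtures with a Dirichlet process prior are a default Bayesian model for an unknown distribution. They are applied to curves, spatial fields and shapes with many landmarks, where each observation has very high or infinite dimension. The theory supporting them has been developed almost entirely in fixed dimension.

In fixed dimension that theory is favorable. Dirichlet mixtures of Gaussians estimate Gaussian mixtures at nearly parametric rates (Ghosal and van der Vaart 2001). They estimate smooth densities at nearly minimax rates (Shen et al. 2013), also near an unknown manifold (Berenfeld et al. 2022). Bariletto and Walker (2026) have recently removed several classical conditions for strong consistency on the line. Bhattacharya and Dunson (2012) proved strong consistency on compact metric spaces with polynomial covering numbers, including hyperspheres and planar shape spaces. They observed that their conditions on the prior deteriorate with the dimension, and proposed sample size-dependent priors as a remedy. This raises the question studied here. When the dimension is large, is there any choice of Dirichlet process, tuned to the sample size if necessary, that estimates the density at the optimal rate?

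Existing rate results do not answer it. The bounds of Saha and Guntuboyina (2020) for general Gaussian mixtures in $\Re^d$ contain a factor $(\log n)^{d+1}$. Doss et al. (2023) obtain sharp rates in high dimension for a bounded number of components, and Ma et al. (2024) find the number of components needed to approximate a mixture on the line. For a single curve, Gaussian process priors are well understood (van der Vaart and van Zanten 2008; Castillo 2008). Dirichlet processes with such base measures are used for populations of curves (Gelfand et al. 2005; Ray and Mallick 2006). Dunson (2009) and Petrone et al. (2009) argued that they are wasteful, because distinct clusters cannot share features, and Chandra et al. (2023) showed that the posterior clustering can degenerate as the dimension grows with $n$ fixed. We know of no earlier result that measures this inefficiency by a rate of density estimation.

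We take the locations to lie in a compact set of sequences of smoothness $\alpha$. Its covering numbers are not polynomial, so it lies outside the theory of Bhattacharya and Dunson (2012). Theorem 1 bounds from below the risk of every prior whose atoms are drawn independently from a fixed base measure, or from a random Gaussian one. Theorem 2 shows that a Dirichlet process attains the bound. Theorem 3 gives a prior outside these classes that attains the minimax exponent. Together they show that Dirichlet process mixtures can be rate optimal when $\alpha\le(1+\sqrt5)/4\approx0.809$, and must lose a power of $n$ for every larger $\alpha$.

The exponent has a simple explanation. To reach Hellinger accuracy $\epsilon$, a discrete mixing distribution may need about $\epsilon^{-2/(2\alpha+1)}$ atoms. The data can also force nearly all atoms to be correct in about $\epsilon^{-2/(4\alpha+1)}$ coordinates. A prior with independent atoms pays for these coordinates once per atom. The product of the two numbers exceeds the minimax cost $\epsilon^{-1/\alpha}$ exactly when $\alpha>(1+\sqrt5)/4$.

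Sections 3 and 4 apply the results to the hypersphere and the planar shape space. All proofs are collected in the Appendix.

## 2 Rate theorems on infinite-dimensional compact spaces

### 2.1 Model and risk

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $B(R)$ for the ball of radius $R$ in $\ell^2$. For $\alpha,a>0$ let

$$M=M(\alpha,a)=\Big\{\theta\in\ell^2:\ \sum_{j\ge i}\theta_j^2\le a^2i^{-2\alpha}\ \text{ for all } i\ge1\Big\}.$$

This set is compact and convex, and it contains the Sobolev ball $\{\sum_j j^{2\alpha}\theta_j^2\le a^2\}$.

Let $K(x;\theta)$, $\theta\in\ell^2$, be a probability kernel that depends only on the first $d$ coordinates of $\theta$, where $n^{1/(2\alpha+1)}\le d\le\infty$. Both $K$ and $d$ may vary with $n$. A probability $P$ on $\ell^2$ defines the mixture density

$$f_P(x)=\int K(x;\theta)P(\mathrm d\theta).$$

The main example is the *Gaussian kernel*, the law of $(\theta_j+\zeta_j)_{j\le d}$ with independent standard normal $\zeta_j$. For $d=\infty$ it describes a curve observed in white noise. We write $g_P$ for the Gaussian mixture, as a density with respect to the law of the noise.

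Let $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $\mathrm{KL}(f;g)=\int f\log(f/g)$. We assume that for every $R$ there is a constant $C$ such that the following hold for all large $n$.

**A1** For every $P_0$ on $B(R)$ and every $P$ on $\ell^2$, each of $h(f_P,f_{P_0})$ and $h(g_P,g_{P_0})$ is at most $C$ times the other plus $C/n$.

**A2** $\int K^2(\cdot;\theta)/K(\cdot;\theta')\le C$ for all $\theta,\theta'\in B(R)$.

The Gaussian kernel satisfies both, since the integral in **A2** is then at most $\exp(\|\theta-\theta'\|^2)$.

The data $X_1,\dots,X_n$ are independent with density $f_0=f_{P_0}$, where $P_0$ belongs to the set $\mathcal M(M)$ of all probabilities on $M$. Given a prior $\Pi$ on $P$, let $\hat f_i$ be the posterior mean of $f_P$ after $i$ observations. Its worst-case average risk is

$$\mathcal R_n(\Pi)=\sup_{P_0\in\mathcal M(M)}\frac1n\sum_{i=0}^{n-1}E\,\mathrm{KL}(f_0;\hat f_i)=\sup_{P_0\in\mathcal M(M)}\frac1n\,\mathrm{KL}\Big(f_0^{\otimes n};\int f_P^{\otimes n}\,\Pi(\mathrm dP)\Big).\tag{1}$$

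The second equality is the chain rule. Put

$$q(\alpha)=\max\Big\{\frac1\alpha,\ \frac2{2\alpha+1}+\frac2{4\alpha+1}\Big\},\qquad r(\alpha)=\frac2{2+q(\alpha)}.$$

This is the exponent in the abstract. The second term of the maximum is the larger one exactly when $4\alpha^2-2\alpha-1>0$, that is, when $\alpha>\alpha_0=(1+\sqrt5)/4$.

### 2.2 A lower bound for all base measures

Consider priors of the form

$$P=\sum_{i\ge1}w_i\delta_{\theta_i},\qquad \theta_1,\theta_2,\ldots\mid(w,G)\ \text{ independent with law } G,\tag{2}$$

where the probability weights $w=(w_i)$ and the base measure $G$ have an arbitrary joint law. We study two classes.

- In $\mathcal S_F$, the base measure is an arbitrary non-random probability on $\ell^2$.
- In $\mathcal S_G$, the base measure is random and almost surely Gaussian, possibly degenerate.

These classes contain Dirichlet processes (Sethuraman 1994), Pitman–Yor processes, homogeneous normalized random measures, and finite mixtures with a prior on the number of components. Hyperpriors on the weights are unrestricted. In $\mathcal S_G$, so are hyperpriors on the mean and covariance of $G$.

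The following is the main result.

**Theorem 1** *Assume **A1**.*

*(a) There is $c>0$ such that, for large $n$, every prior satisfies $\mathcal R_n(\Pi)\ge c\,n^{-2\alpha/(2\alpha+1)}$.*

*(b) As $n\to\infty$,*

$$\inf_{\Pi\in\mathcal S_F\cup\mathcal S_G}\mathcal R_n(\Pi)\ \ge\ n^{-r(\alpha)-o(1)}.$$

The infimum is taken separately for each $n$. The prior may therefore depend on $n$, $\alpha$ and $a$.

The proof converts a bound on prior mass into a bound on risk through the next proposition, whose argument is that of Walker (2004). A *half-space* is a set $\{P:\int\psi\,\mathrm dP>c\}$ with $\psi$ bounded and measurable.

**Proposition 1** *Suppose that the complement of $U$ is covered by $I$ half-spaces, on each of which $h(f_P,f_0)\ge\epsilon$. Then*

$$\mathrm{KL}\Big(f_0^{\otimes n};\int f_P^{\otimes n}\,\Pi(\mathrm dP)\Big)\ge-2\log\big\{\Pi(U)^{1/2}+Ie^{-n\epsilon^2/2}\big\}.$$

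The loss is not caused by the logarithmic loss function or by the averaging in (1).

**Corollary 1** *Take the Gaussian kernel with $d=\infty$ and any Dirichlet process prior on $\ell^2$. For every $r'>r(\alpha)$,*

$$\limsup_{n\to\infty}\ n^{r'}\sup_{P_0\in\mathcal M(M)}E\,h^2(\hat f_n,f_0)=\infty.$$

*The same holds with $h^2(\hat f_n,f_0)$ replaced by the posterior expectation of $h^2(f_P,f_0)$.*

### 2.3 Dirichlet processes attaining the bound

For rational $\beta>0$ and positive integers $H,N$, let $G_{\beta,H,N}$ be the centered Gaussian law with independent coordinates, of variance $j^{-2\beta}/H$ for $j\le N$ and zero for $j>N$. Choose a hyperprior

$$\pi(\beta,H,N)\propto\pi_0(\beta)(HN)^{-2},\tag{3}$$

where $\pi_0$ is a probability charging every positive rational. Define

$$\Pi_F=\mathrm{DP}\Big(\int G_{\beta,H,N}\,\mathrm d\pi\Big)\in\mathcal S_F,\qquad \Pi_G=\int\mathrm{DP}(G_{\beta,H,N})\,\mathrm d\pi\in\mathcal S_G.$$

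The total mass parameter is one. Neither prior depends on $n$, $\alpha$ or $a$.

**Theorem 2** *Under **A1** and **A2**, for all $\alpha,a>0$, both $\mathcal R_n(\Pi_F)$ and $\mathcal R_n(\Pi_G)$ are at most $n^{-r(\alpha)+o(1)}$. Hence $r(\alpha)$ is the exact optimal exponent for Dirichlet processes, for $\mathcal S_F$, and for $\mathcal S_G$.*

The proof compares mixing distributions through their moments. For finitely supported multi-indices $\nu$, let

$$\Phi_\nu(\theta)=3^{|\nu|/2}\theta^\nu/\sqrt{\nu!},\qquad \Phi=(\Phi_\nu)_\nu,\qquad W_\nu=\prod_j(j+1)^{\nu_j}.$$

Let $V_N$ be the span of the coordinates with $W_\nu\le N$, and $Q_N$ the orthogonal projection onto it.

**Lemma 1** *Let $0<\beta<\alpha$ and $\eta>0$.*

*(a) We have $\dim V_N\le CN^{1+\eta}$. For $\theta\in M$,*

$$\|(I-Q_N)\Phi(\theta)\|\le CN^{-\beta},\qquad\|(I-Q_N)\partial_j\Phi(\theta)\|\le C(j/N)^\beta.$$

*(b) For all $\theta$, unit vectors $u$ and symmetric matrices $A$ with $\|A\|=1$, the norms of $\Phi(\theta)$, $D\Phi(\theta)u$ and $D^2\Phi(\theta)[A]$ are at most $C\exp(2\|\theta\|^2)$.*

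*(c) For $P,P'$ on $B(R)$, $h(g_P,g_{P'})\le C_R\|\int\Phi\,\mathrm d(P-P')\|$.*

Part (a) is an elementary instance of the stability of widths under analytic maps (Cohen and DeVore 2016; Li and Zhang 2026). Comparisons like (c) are central in Doss et al. (2023). The next proposition is the resolvability bound of Barron (1998) in these terms.

**Proposition 2** *Assume **A1** and **A2**, and let $R\ge a$ and $\epsilon\ge n^{-1/2}$. Let $\mathcal N$ be a measurable set of distributions of the form $(1-w)P'+wP''$, where $w\le1/n$, $P'$ is carried by $B(R)$, and $\|\int\Phi\,\mathrm d(P'-P_0)\|\le\epsilon$. Then the risk in (1) at $P_0$ is at most $C\epsilon^2\log n-n^{-1}\log\Pi(\mathcal N)$.*

We also need a quadrature rule with small positive weights.

**Lemma 2** *Let $0<\beta<\alpha$, let $m$ be a power of 2, and let $P_0$ be carried by a Borel set $M'\subseteq M$. There are at most $4m$ points $\theta_i\in M'$, not necessarily distinct, and probability weights $w_i\le1/m$ such that*

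$$\Big\|\sum_iw_i\Phi(\theta_i)-\int\Phi\,\mathrm dP_0\Big\|\le Cm^{-\beta-1/2}.$$

The gain of $m^{-1/2}$ goes back to Maurey (see Pisier 1981) and Makovoz (1996). Related positive quadrature rules are given by Hayakawa et al. (2022).

### 2.4 Learning the base measure

To see that the loss is due to the prior, consider the following mixture of Dirichlet processes (Antoniak 1974). Draw $(\beta,b,N)$ from (3), with $b$ in place of $H$. Draw $c\in V_N$ with independent standard Cauchy coordinates, and an independent half-Cauchy variable $\omega$. Let $G_c$ have Lebesgue density proportional to

$$\exp\langle c,\Phi(\theta)\rangle\quad\text{on } M(\beta,b)\cap\Re^N,$$

and draw $P\sim\mathrm{DP}(\omega G_c)$. Call this prior $\Pi_L$. The base measure has a polynomial log-density, as in the exponential family models for mixing distributions of Efron (2016).

**Theorem 3** *Under **A1** and **A2**, for all $\alpha,a>0$, $\mathcal R_n(\Pi_L)\le n^{-2\alpha/(2\alpha+1)+o(1)}$.*

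By Theorem 1, this prior has the minimax exponent. For $\alpha>\alpha_0$ it beats every member of $\mathcal S_F\cup\mathcal S_G$ by a power of $n$.

*Remark 1* For $\alpha=1$ the best Dirichlet exponent is $15/23$, against the minimax $2/3$. For $\alpha=2$ it is $45/59$, against $4/5$. For the cumulative risk $n\mathcal R_n$, the ratio of the two exponents tends to $3/2$ as $\alpha\to\infty$.

## 3 Application to unit hypersphere

The von Mises-Fisher kernel on $S^d$ has density proportional to $\exp(\kappa x^T\mu)$ with respect to the volume form. Write the location in scaled normal coordinates about a pole:

$$\mu(\theta)=\Big(\cos t,\ \frac{\theta}{\|\theta\|}\sin t\Big),\qquad t=\min\big(\|\theta\|/\sqrt\kappa,\ \pi\big),\quad\theta\in\Re^d.\tag{4}$$

This map is onto, so every base measure on $S^d$ is the image of one on $\Re^d$. The condition $\theta\in M$ says that the true locations are smooth deviations from the pole, on the scale of the bandwidth.

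**Theorem 4** *If $n^{1/(2\alpha+1)}\le d<\infty$ and $\kappa\ge(nd)^2$, the von Mises-Fisher kernel with location (4) satisfies **A1** and **A2**.*

Theorems 1–3 therefore apply. For $\alpha>\alpha_0$, no Dirichlet process mixture of these kernels has the minimax exponent, whichever base measure on the sphere is used.

## 4 Planar shape space

### 4.1 Background

The similarity shape of $k$ planar landmarks is a unit vector $z\in\mathbb C^{k-1}$ modulo multiplication by $e^{i\phi}$. These classes $[z]$ form the shape space $\Sigma_2^k$, of real dimension $d=2k-4$. Its extrinsic distance is $d_E([z],[u])=\{2(1-|z^*u|^2)\}^{1/2}$. See Bhattacharya and Dunson (2012) for details.

### 4.2 Density model

The complex Watson kernel has density proportional to $\exp(\kappa|z^*u|^2)$. Identify $\Re^d$ with $\mathbb C^{k-2}$, and let $\mu(\theta)$ be the shape of the vector in (4), now with $t=\min(\|\theta\|/\sqrt{2\kappa},\pi/2)$. This map is again onto. The pole is a template shape, and the coordinates of $\theta$ are modes of deformation.

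**Theorem 5** *If $d=2k-4\ge n^{1/(2\alpha+1)}$ and $\kappa\ge(nd)^2$, the complex Watson kernel satisfies **A1** and **A2**.*

Thus, for concentrated shape data with many landmarks, the best Dirichlet process mixture has exponent exactly $r(\alpha)$. Letting the prior depend on the sample size cannot improve it.

## 5 Summary and future work

We have found the optimal exponent for Dirichlet process mixtures over an infinite-dimensional smoothness class. It departs from the minimax exponent at $\alpha=(1+\sqrt5)/4$. Changing the law of the weights does not help, and neither does learning the mean and covariance of a Gaussian base measure. Learning a sufficiently rich non-Gaussian base measure does.

The results have three limitations. The bandwidth is known and the true density is a mixture. The rates are worst-case rates, determined up to factors $n^{o(1)}$. The upper bounds concern the risk (1), and we have not proved contraction of the whole posterior at the same rate. It would also be useful to weaken the condition on $\kappa$ in Sects. 3 and 4, and to decide whether the priors of Dunson (2009) and Petrone et al. (2009) avoid the loss.

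## 6 Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$, $d$ or $P_0$. In the lower bounds they do not depend on the prior either.

### 6.1 Proof of Proposition 1

For a set $\mathcal C$ let $L_i(\mathcal C)=\int_{\mathcal C}\prod_{l\le i}(f_P/f_0)(X_l)\,\Pi(\mathrm dP)$. Suppose $\mathcal C$ is one of the half-spaces. Then $L_{i+1}/L_i=(f_{\bar P}/f_0)(X_{i+1})$, where $\bar P$ is the mean of the current posterior restricted to $\mathcal C$. Since $\bar P\in\mathcal C$, the square root of this ratio has conditional expectation at most $1-\epsilon^2/2$. Hence $EL_n(\mathcal C)^{1/2}\le e^{-n\epsilon^2/2}$.

Also $EL_n(U)^{1/2}\le\Pi(U)^{1/2}$. If $L_n$ denotes the integral over all $P$, the divergence equals $-E\log L_n\ge-2\log EL_n^{1/2}$. Subadditivity of the square root finishes the proof. □

### 6.2 Proof of Theorem 1

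*Part (a).* Let $D=\lfloor n^{1/(2\alpha+1)}\rfloor$. For small $c$, the cube $\{0,c/\sqrt n\}^D$ lies in $M$. By **A1**, the Hellinger distance between the kernels at two vertices is comparable to the Euclidean distance between the vertices. Projecting any density estimator onto the nearest such kernel and applying Assouad's lemma (Tsybakov 2009, Sect. 2.7) shows that its worst-case squared Hellinger risk is at least $cD/n$. The estimator $n^{-1}\sum_{i<n}\hat f_i$ has squared Hellinger risk at most $\mathcal R_n(\Pi)$, because $h^2$ is convex and bounded by KL. This proves (a).

*Part (b).* By (a) we may assume $\alpha>\alpha_0$. Shrinking $M$, we may also assume $a\le1$.

**The true mixing distributions.** Fix an even integer $L\ge8\alpha+4$. Constants may depend on $L$. Put

$$\gamma=\alpha L+(L-1)/2,$$

and let $p$ be the largest integer with $p(2\alpha+1/2)<\gamma$. Then $2\le p\le L-1$ and $\gamma>L$. For a large integer $J$ and a small constant $c_0$, set

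$$\ell=\log^2J,\qquad\rho=c_0J^{-\alpha},\qquad H=J^p,\qquad\sigma=\rho^p,$$

$$t=\rho^LJ^{-(L-1)/2},\qquad\epsilon=t/\ell,\qquad\delta=\ell^{-(L+2)/2},\qquad m=\lfloor J^{L-1}/\ell\rfloor.$$

Write the first $LJ$ coordinates of $\theta$ as $\xi=(\xi^1,\dots,\xi^L)$, with $\xi^l\in\Re^J$. Write the next $H$ coordinates as $y\in\Re^H=(\Re^J)^{\otimes p}$. Let $[J]=\{1,\dots,J\}$, and denote the standard basis vectors of $\Re^J$ and $\Re^H$ by $e_j$ and $e_b$, $b\in[J]^p$.

Take a sign array $s\in\{-1,1\}^{[J]^L}$ and a unit vector $v\in\Re^H$. Define $P_0=P_{s,v}$ by drawing $(j_1,\dots,j_{L-1})$ uniformly from $[J]^{L-1}$ and setting

$$\xi^l=\rho e_{j_l}\ \ (l<L),\qquad\xi^L=\rho J^{-1/2}(s_{j_1\dots j_{L-1}j})_{j\le J},\qquad y=\xi^1\otimes\cdots\otimes\xi^p+\sigma v.$$

All other coordinates are zero. Since $\|\xi\|=\sqrt L\rho$ and $\|y\|\le2c_0H^{-\alpha}$, we have $P_0\in\mathcal M(M)$ for small $c_0$. The final choice of $J$ will satisfy $LJ+H\le d$.

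**Hellinger distance controls moments.** The base measure is unrestricted, so we truncate. Let

$$\Omega=\{\theta:\ \|\xi\|^2\le\ell\sqrt{LJ},\ \ \|y\|^2\le\ell\sqrt H\}.$$

Call a polynomial $\varphi(\xi,y)$ *admissible* if each monomial has degrees $i$ in $\xi$ and $j$ in $y$ with $i/(2L)+j/2\le1$. Let $\|\varphi\|$ be the Euclidean norm of its coefficients.

**Lemma 3** *For large $J$, if $h(g_P,g_{P_0})\le\epsilon$, then $P(\Omega^c)\le C\epsilon^2$, and every admissible $\varphi$ satisfies*

$$\Big|\int_\Omega\varphi\,\mathrm dP-\int\varphi\,\mathrm dP_0\Big|\le C\epsilon\|\varphi\|.$$

*Proof* Consider either block $\xi$ or $y$, of dimension $D$. Let $\mathcal A$ be the event that the corresponding block of the observation has squared norm above $D+\ell\sqrt D/2$. Under $g_{P_0}$, the chi-squared tail bound gives $\mathcal A$ probability at most $e^{-c\ell}\le\epsilon^2$. Its probability under $g_P$ is therefore at most $4\epsilon^2$. If the block of $\theta$ has squared norm above $\ell\sqrt D$, Chebyshev's inequality gives $\mathcal A$ probability at least $1/2$ under the kernel at $\theta$. Hence $P(\Omega^c)\le16\epsilon^2$. In particular, $P'=P(\cdot\mid\Omega)$ satisfies $h(g_{P'},g_{P_0})\le C\epsilon$.

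For any polynomial $\varphi$, replace each monomial by the corresponding Hermite polynomial of the observation. The resulting statistic $Y$ satisfies

$$E_\theta Y=\varphi(\theta),\qquad E_\theta Y^2=\sum_{l\ge0}\|D^l\varphi(\theta)\|^2/l!.$$

By the Cauchy–Schwarz inequality,

$$\Big|\int\varphi\,\mathrm d(P'-P_0)\Big|\le C\epsilon\Big\{\int E_\theta Y^2\,\mathrm d(P'+P_0)\Big\}^{1/2}.\tag{5}$$

First take $\varphi=\|\xi\|^{4L}$, a product of $2L$ factors $\|\xi\|^2$. On $\Omega$, each factor and its derivatives have norm at most $C\ell\sqrt J$. Thus (5) gives

$$\int\|\xi\|^{4L}\mathrm dP'\le1+C\epsilon(\ell\sqrt J)^{2L}\le2,$$

because $\gamma>L$. In the same way $\int\|y\|^4\mathrm dP'\le1+C\epsilon\ell^2H\le2$.

For admissible $\varphi$, Young's inequality gives $E_\theta Y^2\le C\|\varphi\|^2(1+\|\xi\|^{4L}+\|y\|^4)$. The right side of (5) is then at most $C\epsilon\|\varphi\|$. Replacing $P'$ by the restriction of $P$ to $\Omega$ adds at most $C\epsilon^2\|\varphi\|$. □

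Define the tensor

$$T(\theta)=1_\Omega(\theta)\,\xi^1\otimes\cdots\otimes\xi^L.$$

Its mean under $P_0$ is $\tau_s=tJ^{-L/2}s$, which has norm $t$. With $\psi(x)=\sum_jx_j^2(x_j-1)^2+(\|x\|^2-1)^2$, define also

$$\varphi_v=\sigma^{-2}\|y-\sigma v-\xi^1\otimes\cdots\otimes\xi^p\|^2+\sum_{l\le p}\psi(\xi^l/\rho),\qquad A_v=\{\theta\in\Omega:\varphi_v\le\ell^{-2}\}.$$

The polynomial $\varphi_v$ is nonnegative and admissible, and it vanishes on the support of $P_0$. Counting its monomials gives

$$\|\varphi_v\|\le C(\sigma^{-2}\sqrt H+\rho^{-4}J)\le CJ^{p(2\alpha+1/2)}.$$

If $\psi(x)\le\ell^{-2}$, then $x$ is within $2/\ell$ of a vector of zeros and ones. That vector is a basis vector, since $\|x\|$ is close to 1. Every $\theta\in A_v$ therefore has a unique *label* $b(\theta)\in[J]^p$ such that

$$\|\xi^1\otimes\cdots\otimes\xi^p-\sigma e_{b(\theta)}\|\le C\sigma/\ell,\qquad\|y-\sigma v-\sigma e_{b(\theta)}\|\le C\sigma/\ell.\tag{6}$$

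For a large constant $C_1$, let $U=U_{s,v}$ consist of all $P$ with

$$\Big\|\int T\,\mathrm dP-\tau_s\Big\|\le C_1\epsilon,\qquad\int_\Omega\|\xi\|^{L+2}\mathrm dP\le C_1\rho^{L+2},\qquad P(A_v)\ge1-\delta.\tag{7}$$

If $h(g_P,g_{P_0})\le\epsilon$, Lemma 3 gives all three conditions, the first even with $C_1/2$ in place of $C_1$.

- For the first, use $\varphi=\langle A,\xi^1\otimes\cdots\otimes\xi^L\rangle$ with $\|A\|=1$.
- For the second, the error is at most $C\epsilon J^{(L+2)/4}\le C\rho^{L+2}$, since $L\ge8\alpha+4$.
- For the third, Markov's inequality gives $P(A_v^c)\le C\epsilon^2+C\ell^2\epsilon\|\varphi_v\|=o(\delta)$, by the choice of $p$.

The unit tensors have a $1/2$-net of size at most $5^{J^L}$. It follows that

$$U^c\text{ is covered by }5^{J^L}+2\text{ half-spaces on which }h(g_P,g_{P_0})>\epsilon.\tag{8}$$

**Many atoms are needed.** For a set of labels $\mathcal E$, put $B_{v,\mathcal E}=\{\theta\in A_v:b(\theta)\notin\mathcal E\}$.

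**Lemma 4** *For large $J$ there is an array $s$ with the following property. For every $v$, every $P=\sum_iw_i\delta_{\theta_i}$ in $U_{s,v}$, and every $\mathcal E$ with $|\mathcal E|\le H/10$,*

$$\sum_{i>m}w_i1\{\theta_i\in B_{v,\mathcal E}\}\ge\delta.\tag{9}$$

*Proof* Suppose (9) fails for some $s,v,P,\mathcal E$. We show that $s$ then has a short approximate description. Let $Q$ be the projection that sets to zero all tensor entries whose first $p$ indices lie in $\mathcal E$. For $i>m$ put

$$a_i=\begin{cases}\|T(\theta_i)\|/\ell&\text{if }\theta_i\in A_v\text{ and }b(\theta_i)\in\mathcal E,\\ \|T(\theta_i)\|&\text{otherwise.}\end{cases}$$

By (6), $\|QT(\theta_i)\|\le Ca_i$ in both cases. The atoms in the second case have total weight at most $2\delta$. Hölder's inequality and (7) give

$$S:=\sum_{i>m}w_ia_i\le C\rho^L\big(\ell^{-1}+\delta^{2/(L+2)}\big)\le C\rho^L/\ell.$$

If $S>0$, apply Maurey's sampling argument. Draw $m$ independent indices with probabilities $w_ia_i/S$, and average the tensors $ST(\theta_i)/a_i$. Each has rank one and norm at most $S\ell\le C$. After projection by $Q$, the average is unbiased for $Q\sum_{i>m}w_iT(\theta_i)$. Its root mean squared error is at most $CS/\sqrt m\le Ct/\sqrt\ell$.

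Choose a realization achieving this error, and add the first $m$ atoms. By (7) we obtain a sum $\tau'$ of at most $2m$ rank-one tensors, each of norm at most $J^L$, with

$$\|Q(\tau'-\tau_s)\|=o(t).$$

If $S=0$, the first $m$ atoms alone give such a sum.

Discretizing the $2mL$ factors shows that the set of all such sums has a $(t/J)$-net of log-cardinality at most $CmJ\log J=o(J^L)$. This net does not depend on $s,v,P$ or $\mathcal E$. The entries of $\tau_s$ are $\pm tJ^{-L/2}$, and $Q$ retains at least nine tenths of them. Hence some net point agrees in sign with $s$ in at least three quarters of the entries.

For a fixed net point and uniformly random $s$, this has probability at most $\exp(-J^L/8)$ by Hoeffding's inequality. A union bound leaves an array $s$ for which (9) never fails. □

**Each of these atoms is expensive.**

**Lemma 5** *Let $\Pi\in\mathcal S_F\cup\mathcal S_G$ and let $J$ be large. There is a non-random $v$ such that, almost surely, some $\mathcal E=\mathcal E(G)$ with $|\mathcal E|\le H/10$ satisfies $G(B_{v,\mathcal E})\le e^{-cH}$.*

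*Proof* There are $e^{cH}$ unit vectors $v$ at mutual distance at least 1. The corresponding sets $A_v$ are disjoint. If $G$ is non-random, one of them has measure at most $e^{-cH}$, and we take $\mathcal E$ empty.

For Gaussian $G$, take any $v$. Call an eigenvalue of the covariance of $y$ *large* if it exceeds $\sigma^2/(64H)$.

Suppose at least $H/50$ eigenvalues are large. By Anderson's inequality, $y$ falls in any given ball of radius $C\sigma/\ell$ with probability at most

$$\Pr\big(\chi^2_{\lceil H/50\rceil}\le CH/\ell^2\big)\le e^{-cH}.$$

By (6), on $A_v$ the vector $y$ lies in one of $H$ such balls. We can again take $\mathcal E$ empty.

Otherwise, let $W$ be spanned by the eigenvectors with large eigenvalues and the mean of $y-\sigma v$. Let $\mathcal E$ consist of the labels $b$ for which the projection of $e_b$ onto $W$ has squared norm at least $1/2$. Then $|\mathcal E|\le2\dim W\le H/10$. By (6), on $B_{v,\mathcal E}$ the projection of $y-\sigma v$ onto $W^\perp$ has norm at least $\sigma/2$. Under $G$ this projection is centered Gaussian with covariance at most $\sigma^2I/(64H)$. Thus $G(B_{v,\mathcal E})\le\Pr(\chi^2_H\ge16H)\le e^{-cH}$. □

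**Conclusion.** Fix $s$ and $v$ from Lemmas 4 and 5. Condition on $(w,G)$ and arrange the weights in decreasing order, so that $mw_i\le1$ for $i>m$. The indicators $Z_i=1\{\theta_i\in B_{v,\mathcal E(G)}\}$ are independent with means at most $e^{-cH}$. By convexity, for $i>m$,

$$E\exp(cHmw_iZ_i)\le1+e^{-cH}mw_i(e^{cH}-1)\le e^{mw_i}.$$

On $U$, inequality (9) holds. Markov's inequality therefore gives

$$\Pi(U)\le\exp(m-c\delta mH).\tag{10}$$

Given $n$, let $J$ be the largest integer with $\delta mH\le n\epsilon^2$. Then

$$n=J^{2\gamma+L-1+p+o(1)},\qquad\delta mH=J^{L-1+p+o(1)}.$$

In particular $LJ+H\le2n^{1/(4\alpha+1)}\le d$ for large $n$, as required. Since $\epsilon\ge n^{-1/2}$, **A1** gives $h(f_P,f_0)\ge c\epsilon$ on the half-spaces in (8). Since $p\ge2$, both $J^L$ and $m$ are $o(\delta mH)$. Proposition 1 and (10) now yield

$$\mathcal R_n(\Pi)\ge c\,\delta mH/n=n^{-2/(2+q_L)-o(1)},\qquad q_L=(L-1+p)/\gamma,$$

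uniformly over both classes of priors. As $L\to\infty$, $q_L\to2/(2\alpha+1)+2/(4\alpha+1)=q(\alpha)$. □

### 6.3 Proof of Corollary 1

We use the following inequality, valid for $n\ge2$:

$$\int f^2/g\le B\quad\Longrightarrow\quad\mathrm{KL}(f;g)\le Ch^2(f,g)\log(nB)+1/n.\tag{11}$$

To prove it, put $x=f/g$ and write the divergence as $\int(x\log x-x+1)g$. Where $x\le(nB)^2$, the bracket is at most $C(\sqrt x-1)^2\log(nB)$. Elsewhere it is at most $x^{3/2}\le x^2/(nB)$.

Under $\mathrm{DP}(\omega G)$, the Pólya urn formula gives $\hat f_i\ge\omega g_G/(\omega+i)$. Restricting $G$ to a ball of positive measure shows that $\int f_0^2/\hat f_i\le Cn$ for $i<n$. If the Hellinger risk were $O(n^{-r'})$ with $r(\alpha)<r'<1$, then (11) would give $\mathcal R_n(\Pi)=O(n^{-r'}\log n)$. This contradicts Theorem 1, and the case $r'\ge1$ follows. The last assertion holds by convexity of $h^2$. □

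### 6.4 Proof of Lemma 1

We have $\sum_\nu W_\nu^{-1-\eta}=\prod_{j\ge2}(1-j^{-1-\eta})^{-1}<\infty$, which bounds $\dim V_N$. Next,

$$\sum_\nu W_\nu^{2\beta}\Phi_\nu(\theta)\Phi_\nu(\theta')=\exp\Big\{3\sum_j(j+1)^{2\beta}\theta_j\theta'_j\Big\}.\tag{12}$$

At $\theta'=\theta\in M$ this is bounded, and its mixed derivative in $\theta_j$ and $\theta'_j$ is at most $Cj^{2\beta}$. Since $W_\nu>N$ outside $V_N$, part (a) follows.

Part (b) follows by differentiating (12) with $\beta=0$. For example,

$$\|D^2\Phi(\theta)[A]\|^2=\{18\|A\|^2+108\|A\theta\|^2+81(\theta^TA\theta)^2\}\,e^{3\|\theta\|^2}.$$

For (c), the coefficients of $g_P$ in the orthonormal Hermite basis are $\int\theta^\nu\mathrm dP/\sqrt{\nu!}$. The hypercontractive inequality of Nelson (1973) bounds the $L^4$ norm of a function with coefficients $c_\nu$ by $(\sum3^{|\nu|}c_\nu^2)^{1/2}$. Hence $\|g_P-g_{P'}\|_{L^4}\le\|\int\Phi\,\mathrm d(P-P')\|$. Jensen's inequality gives $\|1/g_{P'}\|_{L^2}^2\le e^{3R^2}$. Finally,

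$$h^2(g_P,g_{P'})\le\int(g_P-g_{P'})^2/g_{P'}\le\|g_P-g_{P'}\|_{L^4}^2\,\|1/g_{P'}\|_{L^2}.\qquad□$$

### 6.5 Proof of Proposition 2

Let $P\in\mathcal N$. By **A2** and joint convexity, $\int f_0^2/f_{P'}\le C$. Lemma 1(c), **A1** and (11) give $\mathrm{KL}(f_0;f_{P'})\le C\epsilon^2\log n$. As $f_P\ge(1-1/n)f_{P'}$, the same bound holds for $f_P$. Restrict the integral in (1) to $\mathcal N$ and apply Jensen's inequality under $\Pi(\cdot\mid\mathcal N)$. □

### 6.6 Proof of Lemma 2

Call a rule *$m$-spread* if it has at most $4m$ points and weights at most $1/m$. Empirical measures supply $2^j$-spread rules with errors tending to zero. It suffices to turn a $2m$-spread rule into an $m$-spread one at a cost of $Cm^{-\beta-1/2}$, because these costs form a geometric series.

Let the given rule have points $\theta_i$ and weight vector $w$. Apply Lemma 1(a) with an exponent between $\beta$ and $\alpha$. It gives a subspace $V$ of dimension at most $m$ such that the components $u_i$ of $\Phi(\theta_i)$ orthogonal to $V$ have norm at most $Cm^{-\beta}$. The Gram matrix of the $u_i$ has trace at most $Cm^{1-2\beta}$. All but its $m$ largest eigenvalues are therefore at most $Cm^{-2\beta}$.

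Consider the probability vectors $w'$ with entries at most $1/m$ that satisfy two conditions:

- $\sum_i(w_i'-w_i)\Phi(\theta_i)$ is orthogonal to $V$;
- $w'-w$ is orthogonal to the $m$ leading eigenvectors of the Gram matrix.

They form a polytope containing $w$, cut out of a cube by at most $2m+1$ linear equations. A vertex $w'$ has at most $2m+1$ entries strictly between $0$ and $1/m$, and at most $m$ entries equal to $1/m$. It is thus $m$-spread. Since $\|w'-w\|^2\le2/m$, the cost is $\|\sum_i(w'_i-w_i)u_i\|\le Cm^{-\beta-1/2}$. □

### 6.7 Proof of Theorem 2

The sets $M(\alpha,a)$ increase as $\alpha$ decreases, and $r$ is continuous. The argument below does not use the lower bound on $d$. We may therefore assume that $\alpha$ is rational.

Write $x\lesssim y$ if $x\le C_\eta n^\eta y$ for every $\eta>0$, uniformly in $P_0$. With this notation Lemmas 1 and 2 can be used with $\beta=\alpha$. Put $\epsilon=n^{-1/(2+q(\alpha))}$ and $N=\lceil\epsilon^{-1/\alpha}\rceil$. Let $m$ be the least power of 2 above $\epsilon^{-2/(2\alpha+1)}$, and let

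$$H=\big\lceil\max\{\epsilon^{-2/(4\alpha+1)},\,N/m\}\big\rceil.$$

Then $N\le mH\lesssim n\epsilon^2$.

**Discretization.** Truncation after $N$ coordinates moves points of $M$ by at most $a\epsilon$. By Lemmas 1(b) and 2, there are $m'\le4m$ points $\theta_i\in M\cap\Re^N$ and weights $0<w_i\le1/m$ with

$$\Big\|\sum_iw_i\Phi(\theta_i)-\int\Phi\,\mathrm dP_0\Big\|\lesssim\epsilon.\tag{13}$$

We next show that these atoms can be perturbed substantially without changing the bound.

**Perturbation.** For $j\le N$ let $\sigma_j^2=\max(j,H)^{-2\alpha}/H$. Using $N/H\le m$,

$$t:=\sum_j\sigma_j^2\lesssim H^{-2\alpha}+\frac{N^{1-2\alpha}}H\lesssim\epsilon\sqrt m,\qquad\sum_j\sigma_j^4\lesssim H^{-1-4\alpha}+\frac{N^{1-4\alpha}}{H^2}\lesssim\epsilon^2.\tag{14}$$

Here $\epsilon\sqrt m$ is of order $\epsilon^{2\alpha/(2\alpha+1)}$, so $t$ decays as a power of $n$.

On $(\Re^N)^{m'}$, let $S$ multiply coordinate $j$ of each block by $\sigma_j$, and let $\Lambda z=\sum_iw_iD\Phi(\theta_i)z_i$. Let $O$ be the orthogonal projection onto $(\ker Q_N\Lambda S)^\perp$. Its rank is at most $\dim V_N\lesssim N$. For a standard Gaussian vector $\zeta$, define

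$$Z=(Z_1,\dots,Z_{m'})=S\{\zeta-(1-\epsilon)O\zeta\}.$$

The covariance of $Z$ is at most $S^2$. Consequently $E\exp\{\|Z_i\|^2/(4t)\}\le C$, and $\max_i\|Z_i\|\le1$ with probability tending to one.

Consider first the linear effect $\Lambda Z$. By construction $Q_N\Lambda Z=\epsilon Q_N\Lambda S\zeta$, which has second moment at most $C\epsilon^2$. By Lemma 1(a) and $\sum w_i^2\le1/m$,

$$E\|(I-Q_N)\Lambda Z\|^2\le\sum_{i,j}w_i^2\sigma_j^2\|(I-Q_N)\partial_j\Phi(\theta_i)\|^2\lesssim\frac{N^{1-2\alpha}}{mH}\le\epsilon^2.$$

The remainder is $\Psi=\sum_iw_i\{\Phi(\theta_i+Z_i)-\Phi(\theta_i)\}-\Lambda Z$. Gaussian integration by parts gives

$$E\Psi=\frac12\sum_iw_i\int_0^1E\,D^2\Phi(\theta_i+\sqrt uZ_i)[\mathrm{Cov}\,Z_i]\,\mathrm du.$$

Hence $\|E\Psi\|^2\le C\sum_j\sigma_j^4\lesssim\epsilon^2$, by Lemma 1(b) and (14). The Gaussian Poincaré inequality, applied to each coordinate of $\Psi$, gives

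$$E\|\Psi-E\Psi\|^2\le\sum_{i,j}w_i^2\sigma_j^2\,E\|\partial_j\Phi(\theta_i+Z_i)-\partial_j\Phi(\theta_i)\|^2\le Ct^2/m\lesssim\epsilon^2.$$

Let $\Gamma$ be the law of $(\theta_i+Z_i)_{i\le m'}$. We have found a set $\mathcal A$ of configurations with $\Gamma(\mathcal A)\ge1/2$ on which all atoms lie in $B(a+1)$ and (13) still holds.

**Prior mass.** Let $G=G_{\alpha,H,N}$. The covariance of $\Gamma$ is at most that of $G^{\otimes m'}$. The formula for the divergence between Gaussian laws therefore gives

$$\mathrm{KL}(\Gamma;G^{\otimes m'})\le\frac H2\sum_i\sum_{j\le N}j^{2\alpha}\theta_{ij}^2+m'\alpha\sum_{j\le H}\log\frac Hj+\mathrm{rank}(O)\log\frac1\epsilon\lesssim mH.$$

Here we used $\sum_{j\le N}j^{2\alpha}\theta_j^2\le C\log N$ on $M$. Since this divergence is at least $\Gamma(\mathcal A)\log\{1/G^{\otimes m'}(\mathcal A)\}-\log2$, we get $-\log G^{\otimes m'}(\mathcal A)\lesssim mH$.

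By (3), $\pi(\alpha,H,N)\ge n^{-C}$. Under either $\Pi_F$ or $\Pi_G$, the first $m'$ atoms thus fall in $\mathcal A$ with probability at least $n^{-Cm'}G^{\otimes m'}(\mathcal A)$.

The stick-breaking fractions are uniform and independent of the atoms. With probability at least $n^{-3m'}$, the first $m'$ of them are within $n^{-3}$ of the fractions that produce $(w_i)$ exactly. As $m'\le n$, the first $m'$ weights are then within $1/n$ of $(w_i)$ in $\ell^1$, and the remaining weight is at most $1/n$.

Proposition 2 applies with accuracy $\lesssim\epsilon$ and $-\log\Pi(\mathcal N)\lesssim mH\lesssim n\epsilon^2$. It gives $\mathcal R_n\lesssim\epsilon^2=n^{-r(\alpha)}$. □

### 6.8 Proof of Theorem 3

As before, assume that $\alpha$ is rational. Take $\beta=\alpha$, an integer $b\ge a$, and $N=\lceil n^{1/(2\alpha+1)}\rceil$. These hyperparameters have prior probability at least $n^{-C}$. Write $G_0$ for the uniform law on the convex body $M(\alpha,b)\cap\Re^N$.

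Let $P_1$ be the law of $(1-1/n)\theta+\theta'/n$. Here $\theta$ is drawn from $P_0$ and truncated after $N$ coordinates, and $\theta'\sim G_0$ is independent. Then $\|\int\Phi\,\mathrm d(P_1-P_0)\|\le CN^{-\alpha}$ and $\mathrm dP_1/\mathrm dG_0\le n^N$. On $V_N$ consider the concave function

$$c\mapsto\int\langle c,\Phi\rangle\,\mathrm dP_1-\log\int e^{\langle c,\Phi\rangle}\mathrm dG_0-\|c\|/n.$$

It vanishes at zero, and its first two terms together are at most $\mathrm{KL}(P_1;G_0)\le N\log n$. It therefore has a maximizer $c_*$ with $\|c_*\|\le nN\log n$. The first-order condition gives $\|Q_N\int\Phi\,\mathrm d(P_1-G_{c_*})\|\le1/n$.

Since $\Phi$ is bounded on $M(\alpha,b)$, the same bound holds up to a constant whenever $\|c-c_*\|\le1/n$. This event has prior probability at least $\exp(-C\dim V_N\log n)$. On it, Lemma 1(a) gives $\|\int\Phi\,\mathrm d(G_c-P_0)\|\lesssim N^{-\alpha}$.

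Finally, $\omega\ge n^2$ with probability at least $n^{-C}$. In that case the Dirichlet process satisfies $E\|\int\Phi\,\mathrm d(P-G_c)\|^2\le C/(1+\omega)\le Cn^{-2}$. Markov's inequality and Proposition 2 give $\mathcal R_n(\Pi_L)\lesssim N^{-2\alpha}+N/n$. □

### 6.9 Proof of Theorems 4 and 5

Let $\Delta$ be $\sqrt\kappa$ times the chord distance on the sphere, or $\sqrt\kappa\,d_E$ on the shape space. Both kernels are proportional to $\exp\{-\Delta^2(x,\mu)/2\}$.

*Assumption **A2**.* On the sphere, $\kappa\|2\mu-\mu'\|\le\kappa+\Delta^2(\mu,\mu')$. On the shape space, with $\mu=[u]$ and $\mu'=[u']$, the matrix $\kappa(2uu^*-u'u'^*)$ has one positive eigenvalue, and it is at most $\kappa+\Delta^2(\mu,\mu')$. In both cases, invariance of the volume form gives $\int K^2(\cdot;\mu)/K(\cdot;\mu')\le\exp\{\Delta^2(\mu,\mu')\}$. For parameters in $B(R)$ this is at most $e^{4R^2}$.

*Assumption **A1**.* For large $n$ we have $d\ge2$. Under either kernel, $\Delta^2(X,\mu)$ has the $\chi^2_d$ density multiplied by a nonincreasing function, so it is stochastically smaller than $\chi^2_d$. With $s^2=20(d+\log n)$,

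$$\Pr\{\Delta(X,\mu)>s\}\le\Pr(\chi_d^2>s^2)\le2^{d/2}e^{-s^2/4}\le n^{-5}.\tag{15}$$

Represent the observation by its normal coordinates $y$, so that $x=\mu(y)$. These are unique outside a null set. For $\|y\|,\|\theta\|\le10s$, expanding the sines and cosines gives

$$\Delta^2(\mu(y),\mu(\theta))=\|y-\theta\|^2+O(s^4/\kappa).$$

The volume element is proportional to $(\sin t/t)^{d-1}$ on the sphere and to $(\sin t/t)^{d-1}\cos t$ on the shape space. On this region both equal $1+O(s^4/\kappa)$. By hypothesis, $s^4/\kappa=o(1/n)$.

The distance $\Delta(\mu(y),\mu(0))$ is nondecreasing in $\|y\|$. Together with (15) and the triangle inequality, these facts have the following consequences for large $n$.

- If $\|\theta\|\le5s$, the law of $y$ is within Hellinger distance $1/n$ of $N(\theta,I_d)$.
- If $\|\theta\|\le R$, the event $\|y\|>3s$ has probability at most $n^{-5}$ under both laws.
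- If $\|\theta\|>5s$, that event has probability at least $1/2$ under both laws.

Let $h_*$ be either $h(f_P,f_{P_0})$ or $h(g_P,g_{P_0})$. The last two statements give $P(\|\theta\|>5s)\le2(h_*+1/n)^2$. By the first statement and convexity,

$$h^2(f_P,g_P)\le n^{-2}+2P(\|\theta\|>5s)\le C(h_*+1/n)^2,\qquad h(f_{P_0},g_{P_0})\le1/n.$$

The triangle inequality gives both halves of **A1**. □
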